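# Distribution-Free Mixed Bundling: Nested Menus Are the Optimal Posted Prices Under Product and Grand-Bundle Dispersion Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A monopolist may post a price for each of the $2^n-1$ bundles of $n$ products. Valuations are additive and nonnegative. The seller knows only their means and upper bounds on the dispersion of each valuation and of their total. It maximizes worst-case expected profit. ***Academic/practical relevance:*** Chen, Hu, and Perakis (2022) solve the single-product mean-variance problem and give heuristics for bundling. Exact multiproduct solutions under moment information have relied on lotteries, and they do not identify the best posted prices. ***Methodology:*** We characterize the worst-case certificates that posted prices can support, using separation and submodularity in place of a saddle point. ***Results:*** For any $n$, any submodular cost, and any finite list of convex dispersion bounds of this kind that hold strictly at the mean, a nested menu with at most $n$ prices is exactly optimal among all posted-price menus. With variance bounds and unit costs below the means, products enter the tiers in decreasing order of mean margin per standard deviation. In that case we give a formula for the optimal guarantee and a polynomial-time additive approximation scheme. We also show that if valuations are known to be nonpositively correlated, and variance bounds are proportional to mean margins, no posted-price menu beats the pure bundle. ***Managerial implications:*** A seller who knows only the mean and a standard deviation bound for each product and for the whole line loses no guaranteed profit by restricting its posted prices to "good, better, best" tiers.

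**Keywords:** pricing • robust optimization • mixed bundling • nested bundling • submodularity

## 1. Introduction

We study how a seller of several products should price them when it has only summary statistics on what customers will pay. A firm that launches a software suite or a theater season can sell the components separately, as one package, or in any collection of packages. It rarely knows the joint distribution of valuations. It can, however, estimate a mean and a standard deviation for each component and for the complete package. The standard deviation for the package summarizes the correlations in one number.

For one product, Chen et al. (2022) obtain in closed form the price that maximizes worst-case profit. They use it to compare separate sales with the pure bundle, and they propose heuristics for mixed bundling. This leaves a basic question open: which menu is best? There are exponentially many prices, and the guarantee is not concave in them. Moreover, the game against nature generally has no saddle point even for one product, so optimality cannot be certified by a single worst-case distribution.

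We answer the question for a seller whose information concerns the individual products and their total. Some optimal menu is *nested*: every bundle on it contains the smaller ones. No symmetry among products or ordering of customer types is needed, and the number of products is arbitrary.

Our results have three restrictions. Optimality is among posted prices, and lotteries can do better. Dispersion information takes the form of upper bounds. Finally, the seller does not know that valuations are independent. Our guarantees remain valid in the independent model of Chen et al. (2022), but we do not determine the optimum of that model.

### 1.1. Contributions

First, we prove that nested bundling is optimal under general convex dispersion bounds on the products and their total, with submodular costs (Theorem 1). If the bounds concern the totals of disjoint clusters, and costs add across clusters, one nested menu per cluster is optimal.

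Second, for variance bounds and unit costs below the means, we identify the order of the tiers, the optimal guarantee, and an efficient way to approximate it (Theorem 3). In this setting, the condition under which Chen et al. (2022) show that the pure bundle beats separate sales in fact makes it optimal among all menus (Corollary 1). In their independent model, separate sales of two or more products with positive mean margins are never optimal (Corollary 2).

Third, for a seller who knows that all correlations are nonpositive, we show that their bundle price is exactly optimal when variance bounds are proportional to positive mean margins (Theorem 4).

## 2. Literature Review

Our work belongs to the literature on pricing with moment information. Azar and Micali (2013) and Chen et al. (2022) find the maximin posted price for one product. Carrasco et al. (2018) allow lotteries. Wang (2025) and van Eck et al. (2026) allow finitely many lotteries, again for one product. For several products, Giannakopoulos et al. (2023) give approximation guarantees. Li and Prokhorov (2024) study bundle prices under independence. Van Eck et al. (2025) prove that bundling is asymptotically optimal for independent products with a given mean and mean absolute deviation. In contrast, we seek the exact optimum for a fixed number of heterogeneous products.

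The papers closest to ours are Carroll (2017) and Che and Zhong (2025). Carroll shows that separate sales are optimal when only the marginal distributions are known. Che and Zhong assume knowledge of the means and of one dispersion moment for each part of a partition. They show that it is optimal to sell each part as a bundle at a *random* price. Deb and Roesler (2024) obtain random pure bundling when the prior is exchangeable and the customer's information is unknown. These papers construct saddle points, which are unavailable in our problem. Our bounds also overlap, because each valuation is constrained both alone and through the total.

Nested menus have also been studied in Bayesian models. Bergemann et al. (2021) and Yang (2025) give sufficient conditions for their optimality with ordered types. Pernoud and Yang (2025) obtain them as an equilibrium outcome of customer learning. Without such structure, finding optimal bundle prices is #P-hard even for independent two-point valuations (Chen et al. 2018).

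Our proofs borrow several ideas. Lemma 1 is standard moment duality (see Shapiro 2001). The threshold vectors in Lemma 2 and Theorem 4 follow Meilijson and Nádas (1979). The submodularity arguments use Topkis (1978) and Lovász (1983). Reading multipliers as flows between options, as in Lemma 4, is in the spirit of Cai et al. (2016), Carroll (2017), and Brooks and Du (2024).

## 3. The Model

Let $N=\{1,\dots,n\}$ and write $x(S)=\sum_{i\in S}x_i$. Vector inequalities are componentwise. A *menu* is a function $P:2^N\to(-\infty,\infty]$ with $P(\emptyset)=0$, where an infinite price means that the bundle is not offered. A scheme that lets customers combine offers is also a menu, with $P(S)$ the cheapest way to assemble $S$. A menu is *nested* if the offered bundles form a chain under inclusion.

A customer with valuations $v\in\mathbb R^n_+$ *demands* any $S$ that maximizes $v(S)-P(S)$. Supplying $S$ costs $C(S)\ge0$, with $C(\emptyset)=0$. Ties favor the seller, so the profit is
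$$\pi_P(v)=\max\{P(S)-C(S): S\text{ is demanded at }v\}.$$

The seller knows that the distribution of the valuation vector $V\ge0$ lies in
$$\mathscr F=\{F:\ \mathsf E V=\mu,\ \ \mathsf E\varphi_j(V)\le0\text{ for all }j\},$$
where the $\varphi_j$ are finitely many given functions. The *guarantee* of a menu and the optimal guarantee are
$$\Pi(P)=\inf_{F\in\mathscr F}\mathsf E\,\pi_P(V),\qquad \mathrm{OPT}=\sup_P\Pi(P).$$

Fix a partition $\mathscr K$ of $N$ into clusters. The main case is $\mathscr K=\{N\}$. Call a function *admissible* if it has the form
$$\sum_{i\in N}f_i(v_i)+\sum_{K\in\mathscr K}f_K(v(K))$$
with convex $f_i,f_K:\mathbb R\to\mathbb R$.

**Assumption (I)** (Information). *We have $\mu>0$, and each $\varphi_j$ is admissible with $\varphi_j(\mu)<0$.*

This covers any positive upper bounds on the variance, semivariance, mean absolute deviation, or higher absolute central moments of the products and the cluster totals.

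**Assumption (C)** (Cost). *We have $C(S)=\sum_K C(S\cap K)$, and $C$ is submodular: $C(S\cup T)+C(S\cap T)\le C(S)+C(T)$.*

This covers constant unit costs and economies of scope within clusters, such as a fixed delivery cost.

### 3.1. Nested Bundling

**Theorem 1** (Optimality of Nested Bundling). *Under Assumptions (I) and (C), OPT is attained by a menu $P(S)=\sum_K P_K(S\cap K)$ in which each $P_K$ is a nested menu on $K$. In particular, if $\mathscr K=\{N\}$, a nested menu with at most $n$ prices is optimal among all menus.*

With singleton clusters, Theorem 1 says that separate posted prices are optimal. This is a counterpart of the separation results of Carroll (2017) and Che and Zhong (2025) for a seller who has moment information and cannot randomize. A bound on the total makes it useful to link the products, and a single chain captures the entire benefit.

### 3.2. Certificates

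By duality, the guarantee of any menu is certified by a concave function $Q$ lying below its profit function. The next result shows that a nested menu can support the same certificate. For $p\ge0$, let
$$O(S,p)=\{v\ge0:\ v_i\ge p_i\text{ for }i\in S,\ \ v_i\le p_i\text{ for }i\notin S\}.$$

**Theorem 2** (Supportable Certificates). *Let $\mathscr K=\{N\}$, let $-Q$ be admissible, and let $C$ be submodular. The following are equivalent.*

(a) *Some menu satisfies $\pi_P\ge Q$ on $\mathbb R^n_+$.*

(b) *For every $p>0$ there is a bundle $S$ such that $Q\le p(S)-C(S)$ on $O(S,p)$.*

(c) *Some nested menu satisfies $\pi_P\ge Q$ on $\mathbb R^n_+$.*

Condition (b) does not mention a menu. Separation replaces its bundle $S$ by one random bundle that works for every $p$, and submodularity lets us take that random bundle from a chain. The optimality conditions for the hardest $p$ then supply nonnegative rates of switching between tiers. These rates determine the prices through a linear system. All proofs are in the appendix.

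## 4. Mean-Variance Information

In this section $\mathscr K=\{N\}$ and $C(S)=c(S)$, with $c\ge0$ and mean margins $a_i=\mu_i-c_i>0$. Index $0$ denotes the grand bundle, so $V_0=V(N)$, $\mu_0=\mu(N)$, and $a_0=a(N)$. In Sections 4.1 and 4.2, the seller knows positive numbers $\sigma_0,\dots,\sigma_n$ and
$$\mathscr F=\{F:\ \mathsf EV=\mu,\ \operatorname{Var}V_i\le\sigma_i^2\text{ for }i=0,\dots,n\}.\tag{1}$$
Let $\tau_i=a_i/\sigma_i$.

### 4.1. The Optimal Menu

Regard functions on $(0,1]$ as random variables under the uniform distribution, and write sd for the standard deviation. Let $h\ge0$ be a step function with mean $H<1$. For $H\le t<1$, define
$$\eta(t)=\frac{t-\int_t^1h}{1-t}\ge0,\qquad \beta_t=(h+\eta(t))\mathbf 1_{(t,1]},\qquad R_h(t)=\operatorname{sd}(\beta_t-h).$$
Call $(h,q)$ *feasible* if $q\in[H,1)^n$, and put
$$W(h,q)=\sum_{i=1}^n\big[a_iq_i-\sigma_iR_h(q_i)\big]-\sigma_0\operatorname{sd}(h).$$

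**Theorem 3** (Value, Ranking, and Computation). *Assume (1), and number the products so that $\tau_1\ge\dots\ge\tau_n$.*

(a) *OPT is the supremum of $W(h,q)$ over feasible pairs. Each feasible pair yields, through a linear system, a nested menu with guarantee at least $W(h,q)$.*

(b) *Some optimal menu offers only bundles of the form $\{1,\dots,k\}$.*

(c) *Let $\Delta=a_0+\sum_{i=0}^n\sigma_i$. A nested menu with guarantee at least $\mathrm{OPT}-\epsilon\Delta$ can be computed with a number of arithmetic operations and square roots polynomial in $n$ and $1/\epsilon$.*

One can read $q_i$ as the sales probability of product $i$, and $h$ as the seller's exposure to the total valuation. Once $h$ is fixed, the products decouple. The ranking depends on neither $\sigma_0$ nor the scale of the products. Products with reliable margins go in the basic tier, and uncertain ones are sold as upgrades.

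### 4.2. When Simple Schemes Are Optimal

Define
$$L(a,s)=\sup_{0\le t<1}t\Big(a-s\sqrt{t/(1-t)}\Big),\qquad L_i=L(a_i,\sigma_i).$$
By Chen et al. (2022, Theorem 1), $L_i$ is the best guarantee for product $i$ alone. It equals $a_ik^2/(k^2+3)$ and is attained by the price $\mu_i-k\sigma_i$, where $k^3+3k=2\tau_i$. Thus separate sales guarantee at least $\sum_{i=1}^nL_i$, and the pure bundle guarantees at least $L_0$.

**Corollary 1** (Simple Schemes). *Assume (1). If $0\le s_i\le\sigma_i$ and $\sum_{i=1}^n s_i\le\sigma_0$, then $\mathrm{OPT}\le\sum_{i=1}^nL(a_i,s_i)$. Consequently:*

(a) *If $\tau_0\ge\max_{i\ge1}\tau_i$, the pure bundle is optimal and $\mathrm{OPT}=L_0$.*

(b) *If $\sigma_0\ge\sum_{i=1}^n\sigma_i$, separate sales are optimal.*

(c) *The better of these two schemes always guarantees at least $\mathrm{OPT}/2$.*

With equal cost-to-mean ratios and $\sigma_0^2=\sum_{i=1}^n\sigma_i^2$, the hypothesis in (a) is that of Chen et al. (2022, Proposition 4).

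**Corollary 2** (Strict Gain from Nesting). *Assume (1), $n\ge2$, and $\sigma_0^2\le\sum_{i=1}^n\sigma_i^2$. Then $\mathrm{OPT}>\sum_{i=1}^nL_i$.*

Under independence, $\sum_{i=1}^nL_i$ is exactly the best guarantee of separate sales, so a nested menu strictly beats them in that model too. We can also treat clusters as products. Nesting then strictly improves the guarantee that Chen et al. (2022) certify for any clustered bundling scheme with two or more clusters.

**Example 1.** Costs are zero. A core product has $(\mu_i,\sigma_i)=(7,1)$, each of 16 niche products has $(3.25,16)$, and $\sigma_0^2=\sum_{i=1}^n\sigma_i^2$. Then $\sum_{i=1}^nL_i\approx4.31$ and $L_0\approx5.53$.

Take $h=\frac14\mathbf 1_{(0.2,1]}$, with $q_i=0.8$ for the core and $q_i=0.2$ for the rest. The resulting menu offers the core at about 5.02 and everything at about 24.93. It guarantees 8.02, while Corollary 1 gives $\mathrm{OPT}\le8.11$. Most of this gain is also available from selling two clusters, which guarantees about 7.90 on the same information.

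### 4.3. Nonpositively Correlated Values

Now let the seller know more, as in Chen et al. (2022, Proposition 6):
$$\mathscr F=\{F:\ \mathsf EV=\mu,\ \operatorname{Var}V_i\le\sigma_i^2\ (i\in N),\ \operatorname{Cov}(V_i,V_j)\le0\ (i\ne j)\},\tag{2}$$
with all $\sigma_i>0$. The covariance constraints are not admissible, so Theorem 1 does not apply.

**Theorem 4** (Optimality of the Pure Bundle). *Assume (2). For any positive weights $\omega_i$ that sum to one, $\mathrm{OPT}\le\sum_iL(a_i,\sqrt{\omega_i}\,\sigma_i)$. If $\sigma_i^2/a_i$ is the same for all products, the pure bundle is optimal among all menus, and*
$$\mathrm{OPT}=L\Big(a_0,\sqrt{\textstyle\sum_{i=1}^n\sigma_i^2}\Big).$$

In particular, for any number of products with identical parameters, the closed-form bundle price of Chen et al. (2022) cannot be improved by mixed bundling under (2).

## 5. Concluding Remarks

With dispersion bounds on the products and their total, the exponentially many prices of mixed bundling reduce to one chain. With variances and unit costs, the index $\tau_i$ that determines the single-product robust price also determines the order of the chain. The proof uses the form of the information twice: to obtain submodularity and to order the switching rates. It does not extend as it stands to a full covariance matrix, to independence, or to regret criteria.

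## Appendix. Proofs

### A.1. Preliminary Lemmas

**Lemma 1.** *Let the $\varphi_j$ be continuous. Suppose that some finitely supported distribution on $(0,\infty)^n$ has mean $\mu$ and $\mathsf E\varphi_j<0$ for all $j$. For every menu $P$ there are $y\in\mathbb R^n$ and $\alpha\ge0$ such that*
$$Q(v):=\Pi(P)+y\cdot(v-\mu)-\sum_j\alpha_j\varphi_j(v)\le\pi_P(v)\quad\text{for all }v\ge0.$$
*Moreover, $\mathsf EQ(V)\ge\Pi(P)$ for every $F\in\mathscr F$.*

*Proof.* Let $\Psi(x,t)$ be the infimum of $\mathsf E\pi_P$ over finitely supported distributions on $\mathbb R_+^n$ with mean $x$ and $\mathsf E\varphi\le t$. This function is convex, bounded below, and nonincreasing in $t$. Translating the given distribution shows that it is finite near $(\mu,0)$. It therefore has a subgradient $(y,-\alpha)$ there, with $\alpha\ge0$. Now use $\pi_P(v)\ge\Psi(v,\varphi(v))$ and $\Psi(\mu,0)\ge\Pi(P)$. The last claim follows from $\alpha\ge0$. ∎

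**Lemma 2.** *Let $Q\le\pi_P$ be continuous, let $p>0$, and let $S$ be demanded at $p$. Then $Q\le p(S)-C(S)$ on $O(S,p)$.*

*Proof.* For $v$ in the interior of $O(S,p)$, the set $S$ is the unique maximizer of $T\mapsto(v-p)(T)$. Hence it is the only bundle demanded at $v$. Since $P(S)\le p(S)$, we get $Q(v)\le p(S)-C(S)$. Continuity extends this to the closure. ∎

**Lemma 3.** *A sequence of nested menus $P^k$ whose prices are uniformly bounded below has a subsequence converging to a nested menu $P$. Along it, $\limsup_k\pi_{P^k}(v)\le\pi_P(v)$ for all $v\ge0$.*

*Proof.* Pass to a subsequence with a common chain and prices that converge in $(-\infty,\infty]$. Fix $v$, and take a further subsequence that attains the upper limit with the same purchased bundle $S$. Then $P^k(S)\le v(S)$, so $P(S)$ is finite and $S$ is demanded under $P$. ∎

For $q\in[0,1)^n$ and $U$ uniform on $(0,1]$, the random set $\{i:U\le q_i\}$ takes values $\emptyset=S_0\subset S_1\subset\dots\subset S_m$ with probabilities $\nu_l>0$. We call this the *chain of $q$*. Note that $\sum_l\nu_l\mathbf 1_{S_l}=q$. Quantities indexed by $l$ may be viewed as step functions of $U$.

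**Lemma 4** (Pricing a Chain). *Given the chain of $q$ and real numbers $h_l,\eta_i,e_l$, define*
$$g_i^l=\begin{cases}\max(h_l+\eta_i,0),&i\notin S_l,\\ \min(h_l+\eta_i,0),&i\in S_l.\end{cases}\tag{3}$$
*Suppose that $\sum_l\nu_lg^l=q$ and $\sum_l\nu_l[e_l+C(S_l)]\le0$. Then a menu on this chain satisfies $\pi_P(v)\ge\min_l(g^l\cdot v+e_l)$ for all $v\ge0$.*

*Proof.* Raise all the $e_l$ by a common constant so that the second hypothesis is an equality.

We claim that if $q_i\ge q_j$, then $g_i^l\ge g_j^l$ whenever $i$ and $j$ are both in $S_l$ or both outside it. This is clear if $\eta_i\ge\eta_j$. If $\eta_i<\eta_j$, then $g_i^l\le g_j^l$ for *every* $l$, because the only other case is $i\in S_l$, $j\notin S_l$. The averages of these two sequences are $q_i\ge q_j$, so the sequences are equal. This proves the claim.

Fix $l$. By the claim, $g^l$ has a constant value $b_k$ on $S_k\setminus S_{k-1}$, with
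$$0\ge b_1\ge\dots\ge b_l,\qquad b_{l+1}\ge\dots\ge b_m\ge0.$$
Outside $S_m$ it vanishes, since those coordinates are nonnegative and average to zero. Put $b_0=b_{m+1}=0$ and $r_{lk}=b_k-b_{k+1}\ge0$ for $k\in\{0,\dots,m\}\setminus\{l\}$. Telescoping gives
$$g^l=\sum_{k\ne l}r_{lk}(\mathbf 1_{S_k}-\mathbf 1_{S_l}).\tag{4}$$

Let $P_0,\dots,P_m$ solve the strictly diagonally dominant system
$$P_l-\sum_{k\ne l}r_{lk}(P_k-P_l)=e_l+C(S_l),\qquad l=0,\dots,m.\tag{5}$$
Choose $x\in\mathbb R^n$ with $x(S_k)=P_k-P_0$ for all $k$. By (4), the $\nu$-average of the left side of (5) is $\sum_l\nu_lP_l-q\cdot x=P_0$. Hence $P_0=0$, and $P(S_l)=P_l$ defines a menu. If $S_l$ is demanded at $v$, then
$$g^l\cdot v\le\sum_{k\ne l}r_{lk}(P_k-P_l)=P_l-C(S_l)-e_l.\qquad∎$$

### A.2. Proof of Theorem 2

Lemma 2 shows that (a) implies (b), and (c) trivially implies (a). Assume (b), and write $Q(v)=-\sum_{i\in N}f_i(v_i)-f_0(v(N))$.

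*Step 1: Smoothing.* Replace each $f_i$, including $f_0$, by
$$\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}f_i(x+s)\,ds+\epsilon x^2.$$
The resulting $Q^\epsilon\le Q$ satisfies (b) and converges pointwise to $Q$. It suffices to find nested menus with $\pi_{P^\epsilon}\ge Q^\epsilon-\epsilon$. Indeed, their prices are at least $\pi_{P^\epsilon}(0)\ge Q^\epsilon(0)-\epsilon$, so Lemma 3 applies. We may therefore assume that the $f_i$ are continuously differentiable and strongly convex. We may also lower $Q$ by an arbitrarily small constant.

*Step 2: Submodularity.* For $p>0$, let $G_S(p)=\max_{O(S,p)}Q$. This is concave in $p$, because the constraints are jointly linear in $(v,p)$. Define
$$A_i(h)=\max_{x\ge p_i}[hx-f_i(x)],\qquad B_i(h)=\max_{0\le x\le p_i}[hx-f_i(x)],$$
$$\Gamma(S,h)=\max_{x\in\mathbb R}[-hx-f_0(x)]+\sum_{i\in S}A_i(h)+\sum_{i\notin S}B_i(h).$$
Then $G_S(p)\le\Gamma(S,h)$ for all $h$. By the first-order conditions, equality holds at $h=-f_0'(v(N))$, where $v$ is the maximizer defining $G_S(p)$.

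The difference $D_i=A_i-B_i$ is nondecreasing, because $A_i(h)-p_ih$ is nondecreasing and $B_i(h)-p_ih$ is nonincreasing. Let $h$ and $h'$ give equality for $S$ and $T$, with $h\le h'$ without loss of generality. Then
$$G_{S\cup T}+G_{S\cap T}\le\Gamma(S\cup T,h)+\Gamma(S\cap T,h')=G_S+G_T+\sum_{i\in T\setminus S}[D_i(h)-D_i(h')]\le G_S+G_T.$$
Thus $\psi_S(p)=G_S(p)-p(S)+C(S)$ is concave in $p$ and submodular in $S$.

*Step 3: One chain for all $p$.* The set of vectors $(z_S)$ with $z\le\psi(p)$ for some $p>0$ is convex. By (b), it misses the open positive orthant. Separation gives a random bundle $S$ with $\mathsf E\psi_S(p)\le0$ for all $p>0$.

Replace $S$ by $\emptyset$ with a small probability. Since $\psi_\emptyset\le\max Q<\infty$, lowering $Q$ by a correspondingly small constant restores the inequality. Now $q_i=\Pr(i\in S)<1$ for all $i$.

Among random sets with marginals $q$, the chain of $q$ minimizes the expectation of every submodular function (Lovász 1983). For this chain, therefore,
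$$\sum_l\nu_l\big[Q(v^l)+C(S_l)\big]-q\cdot p\le0\quad\text{whenever }p\ge0\text{ and }v^l\in O(S_l,p)\text{ for all }l.\tag{6}$$
Here the case $p\ge0$ follows from the case $p>0$ by adding a small constant to all coordinates of $p$ and the $v^l$.

*Step 4: Prices.* Maximize the left side of (6) over $(p,v^0,\dots,v^m)$. A maximizer exists, because $Q$ is strongly concave, $q\cdot p\ge0$, and we may require $p_i\le\max_lv_i^l$. At a maximizer, put
$$h_l=-f_0'(v^l(N)),\qquad \eta_i=-f_i'(p_i),$$
and define $g$ by (3).

The point $v_i^l$ maximizes $h_lx-f_i(x)$ over $[p_i,\infty)$ if $i\in S_l$, and over $[0,p_i]$ otherwise. If $g_i^l\ne0$, then $v_i^l=p_i$ and $\partial_iQ(v^l)=g_i^l$. If $g_i^l=0$, then either $\partial_iQ(v^l)=0$, or $v_i^l=0$ and $\partial_iQ(v^l)<0$. In every case,
$$\partial_iQ(v^l)\,(x-v_i^l)\le g_i^l\,(x-p_i)\quad\text{for all }x\ge0.\tag{7}$$

The constraints can be written as $v_i^l\ge p_i$ for $i\in S_l$ and $0\le v_i^l\le p_i$ for $i\notin S_l$. They imply $p\ge0$ because $S_0=\emptyset$. They are linear, so the Karush–Kuhn–Tucker conditions hold. Let $\nu_l\lambda_i^l$ be the signed multiplier of the constraint comparing $v_i^l$ with $p_i$, so that $\lambda_i^l\le0$ on $S_l$ and $\lambda_i^l\ge0$ outside it. Stationarity in $p_i$ gives $\sum_l\nu_l\lambda_i^l=q_i$. Stationarity in $v_i^l$ gives $\lambda_i^l=g_i^l$ if $p_i>0$, and $\lambda_i^l\ge g_i^l$ if $p_i=0$.

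Hence $\sum_l\nu_lg_i^l\le q_i$, with equality if $p_i>0$. For each $i$ with $p_i=0$, increase $\eta_i$ until equality holds. This is possible because $\nu_0>0$, and it preserves (7) because $x-p_i\ge0$.

Put $e_l=Q(v^l)-g^l\cdot p$. Concavity and (7) give $Q(v)\le g^l\cdot v+e_l$ for all $l$ and all $v\ge0$. Inequality (6) gives $\sum_l\nu_l[e_l+C(S_l)]\le0$. Lemma 4 now yields (c). ∎

### A.3. Proof of Theorem 1

Take any menu $P$ and its certificate $Q$ from Lemma 1, which applies with the point mass at $\mu$. Write $Q=\sum_KQ_K$, where $-Q_K$ is admissible in the coordinates of $K$. Define
$$\theta_K=\sup_{p\in(0,\infty)^K}\ \min_{S\subseteq K}\Big[\sup_{O(S,p)}Q_K-p(S)+C(S)\Big]>-\infty.$$
The same expression for $Q$ on $N$ separates across clusters, so it equals $\sum_K\theta_K$. By Lemma 2 this sum is at most zero, and so each $\theta_K$ is finite.

Theorem 2 applied to $Q_K-\theta_K$ gives a nested menu $P_K$. The combined menu has profit $\sum_K\pi_{P_K}\ge Q$, so its guarantee is at least $\Pi(P)$.

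For attainment, take a sequence of such menus whose guarantees tend to $\mathrm{OPT}\ge0$. Every menu satisfies $\pi_P(v)\le v(N)+\min_SP(S)$, so the prices are bounded below. Apply Lemma 3 in each cluster. Fatou's lemma, with the integrable upper bound $V(N)$, shows that the limit menu earns at least OPT under every $F\in\mathscr F$. ∎

### A.4. Proof of Theorem 3

We use one fact repeatedly:
$$\beta=0\text{ on }(0,t]\ \text{ and }\ \mathsf E\beta=t\quad\Longrightarrow\quad\operatorname{sd}(\beta-h)\ge R_h(t).\tag{8}$$
Indeed, $\beta-h$ is fixed on $(0,t]$ and has a fixed integral over $(t,1]$, so its variance is smallest when it is constant there. Throughout, $w_i=v_i-\mu_i$ and $w_0=v(N)-\mu_0$.

*Part (a), lower bound.* Let $(h,q)$ be feasible. Average $h$ over each interval on which the chain of $q$ is constant. This preserves $H$ and each $\eta(q_i)$, and it does not increase any standard deviation in $W$. So assume that $h$ equals $h_l$ on the $l$th interval.

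With $\eta_i=\eta(q_i)\ge0$, formula (3) gives $g_i=\beta_{q_i}$, whose mean is $q_i$. Put
$$\rho_0=h-H,\qquad\rho_i=g_i-h-(q_i-H),\qquad s_i=\operatorname{sd}(\rho_i).$$
Then $g_i=q_i+\rho_0+\rho_i$. With $W=W(h,q)$, and with sums over those $i\in\{0,\dots,n\}$ for which $s_i>0$, set
$$e_l=W-g^l\cdot\mu+\sum_i\frac{\sigma_i}2\Big(s_i+\frac{(\rho_i^l)^2}{s_i}\Big).$$
Its mean is $-q\cdot c$, so Lemma 4 applies. Completing squares gives, for every $l$,
$$g^l\cdot v+e_l=W+q\cdot(v-\mu)+\sum_i\Big[\rho_i^lw_i+\frac{\sigma_i(\rho^l_i)^2}{2s_i}+\frac{\sigma_is_i}2\Big]\ge W+q\cdot(v-\mu)+\sum_i\frac{s_i}{2\sigma_i}(\sigma_i^2-w_i^2).$$
Under (1), the right side has expectation at least $W$. Hence the menu (5) guarantees $W$.

*Part (a), upper bound.* Take any menu $P$. Subtract $\epsilon\sum_{i=0}^nw_i^2$ from its certificate, and apply Lemma 2 and Steps 2 and 3 of Section A.2. We obtain a chain that satisfies (6) for
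$$Q(v)=\Pi'+y\cdot(v-\mu)+\sum_{i=0}^n\alpha_i(\sigma_i^2-w_i^2),$$
where all $\alpha_i>0$ and $\Pi'$ is arbitrarily close to $\Pi(P)$.

Maximize the left side of (6) over the smaller set where $p\ge c$ and $v^l=p+z^l$, with $z^l\ge0$ supported on $S_l$. A maximizer exists by strong concavity. Let $d^l=\nabla Q(v^l)$ and $t=\mathsf Ed$, where expectations are taken under $\nu$. The first-order conditions are
$$d_i^l\le0\ \text{ and }\ d_i^lz_i^l=0\quad(i\in S_l),\qquad t_i\le q_i\ \text{ and }\ (q_i-t_i)(p_i-c_i)=0\quad(i\in N).$$
With (6), they give $\mathsf E[d\cdot(v-c)]=q\cdot(p-c)\ge\mathsf EQ(v)$. We also have the identity
$$Q(v)=\Pi'+\nabla Q(v)\cdot(v-\mu)+\sum_{i=0}^n\alpha_i(\sigma_i^2+w_i^2).$$
Combining the two,
$$\Pi'\le a\cdot t-\sum_{i=0}^n\alpha_i(\sigma_i^2+\mathsf Ew_i^2)\le a\cdot t-\sum_{i=0}^n\sigma_i\operatorname{sd}(2\alpha_iw_i).$$

Let $v^*$ maximize $Q$ over $\{v\ge p\}$. Put $h_l=2\alpha_0(v^*(N)-v^l(N))$, with mean $H$. Then
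$$d_i^l=h_l+\partial_iQ(v^*)-2\alpha_i(v_i^l-v_i^*),\tag{9}$$
and therefore
$$\Pi'\le\sum_{i=1}^n[a_it_i-\sigma_i\operatorname{sd}(d_i-h)]-\sigma_0\operatorname{sd}(h).\tag{10}$$

Let $I=\{i:v_i^*>p_i\}$. We have $\partial_iQ(v^*)\le0$, with equality on $I$. Four observations follow.

1. We have $h\ge0$. If $h_l<0$, then $v_i^l>v_i^*\ge p_i$ for some $i$. Thus $d_i^l=0$, which contradicts (9).
2. If $I\subseteq S_l$, then $h_l=0$. Indeed, $v^*$ is then a feasible choice of $v^l$, so $v^l=v^*$.
3. If $i\in I$, then $d_i=0$ on $(0,q_i]$ and $d_i\ge h$ on $(q_i,1]$. Indeed, (9) gives $d_i^l>h_l\ge0$ whenever $v_i^l=p_i$. For $i\in S_l$ this forces $z_i^l>0$.
4. If $i\notin I$, then $d_i\le h$ by (9), so $t_i\le H$.

If $I$ is empty, then $h=0$. Otherwise, take $j\in I$ with the smallest $q_j$. Then $h=0$ on $(0,q_j]$ and $H\le t_j\le q_j<1$. In either case $h$ vanishes on $(0,H]$, so $R_h(H)=0$.

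If $t_i\le H$, the $i$th term of (10) is at most $a_iH-\sigma_iR_h(H)$. If $t_i>H$, then $i\in I$, and (8) bounds that term by $a_it_i-\sigma_iR_h(t_i)$. Thus $\Pi'\le W(h,q')$ for the feasible vector $q_i'=\max(t_i,H)$.

*Part (b).* Given a feasible pair, replace each $q_i$ by the largest maximizer of $\tau_it-R_h(t)$ over $t\in\{q_1,\dots,q_n\}$. This does not lower $W$. The largest maximizer is nondecreasing in $\tau_i$, so the new chain consists of sets $\{1,\dots,k\}$. Menus on such chains therefore approach OPT, and the limit argument of Section A.3 gives an optimal one.

*Part (c).* Fix an integer $M\ge2$ and a feasible pair. We round it in three steps.

1. Average $h$ and each $\beta_{q_i}$ over $M-1$ equal cells. Compress those cells onto $(1/M,1]$, and set the functions to zero on $(0,1/M]$. Means are multiplied by $1-1/M$. The variances of $h$ and $\beta_{q_i}-h$ rise by at most $1/M$, because their means lie in $[0,1]$.
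2. The new $i$th function vanishes on $(0,t_i]$, where $t_i=(1+\lfloor(M-1)q_i\rfloor)/M<1$. Its mean falls short of $t_i$ by at most $1/M$. Add a constant on $(t_i,1]$ to make the mean $t_i$. This change has $L^2$ norm at most $M^{-1/2}$.
3. Round $h$ down to multiples of $1/M$.

The resulting pair $(h,t)$ is feasible, and by (8) it loses at most $3\Delta M^{-1/2}$. It therefore suffices to maximize $W$ over such grid pairs with $M=\max(2,\lceil9/\epsilon^2\rceil)$. As in part (b), we may require $t_1\ge\dots\ge t_n$.

Write $A(t)=\int_0^th$ and $B(t)=\int_0^th^2$. Then
$$R_h(t)^2=B(t)+\frac{(t-H+A(t))^2}{1-t}-(t-H)^2,\qquad\operatorname{sd}(h)^2=B(1)-H^2.$$
On the grid, $H$ and $A$ are multiples of $M^{-2}$ in $[0,1)$, and $B$ is a multiple of $M^{-3}$ in $[0,M]$.

For each $H$, run a dynamic program whose state is $(t,A,B)$ together with the number of products already assigned. A move either chooses $h$ on the next cell or, if $H\le t<1$, assigns $t$ to the next product in the order $n,\dots,1$. The program ends with all products assigned, $t=1$, and $A=H$, and it then pays $\sigma_0\operatorname{sd}(h)$. The numbers of states and moves are polynomial in $n$ and $M$. The construction in the lower bound gives the prices. ∎

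### A.5. Proofs of the Corollaries

*Corollary 1.* For a feasible pair, the triangle and Cauchy–Schwarz inequalities give
$$\sigma_0\operatorname{sd}(h)+\sum_i\sigma_iR_h(q_i)\ge\sum_is_i\operatorname{sd}(\beta_{q_i})\ge\sum_is_iq_i\sqrt{q_i/(1-q_i)}.$$
Theorem 3(a) yields the bound. Note that $L$ is homogeneous of degree one. For (a), take $s_i=\sigma_0a_i/a_0$. For (b), take $s_i=\sigma_i$. For (c), take the smaller of these two values for each $i$, which gives $\mathrm{OPT}\le L_0+\sum_{i=1}^nL_i$. ∎

*Corollary 2.* Let $q_i\in(0,1)$ attain $L_i$. Put
$$X_i=\frac{q_i}{1-q_i}\mathbf 1_{(q_i,1]},\qquad Z=\sum_i\frac{\sigma_iX_i}{\operatorname{sd}(X_i)}.$$
The $X_i$ are strictly positively correlated, so $\operatorname{sd}(Z)>\sigma_0$. For small $\epsilon>0$ the pair $(\epsilon Z,q)$ is feasible, and (8) gives
$$W(\epsilon Z,q)\ge\sum_i[a_iq_i-\sigma_i\operatorname{sd}(X_i-\epsilon Z)]-\epsilon\sigma_0\operatorname{sd}(Z).$$
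At $\epsilon=0$, the right side equals $\sum_{i=1}^nL_i$ and has derivative $\operatorname{Var}Z-\sigma_0\operatorname{sd}(Z)>0$. ∎

### A.6. Proof of Theorem 4

Lemma 1 applies to (2): take $V_i=\mu_i+\delta(\mathbf 1\{J=i\}-1/n)$, with $J$ uniform on $N$ and $\delta>0$ small. Fix a menu $P$ and its certificate $Q$. Define
$$u(p)=\max_S[p(S)-P(S)],\qquad x_i(r)=\frac{(\mu_i-r)^2}{(\mu_i-r)^2+\omega_i\sigma_i^2}.$$

For $0<\epsilon<\min_i\mu_i$, minimize the convex function $u(p)-\sum_i\int_0^{p_i}x_i(r)\,dr$ over $\prod_i[\epsilon,\mu_i]$. The subdifferential of $u$ is the convex hull of the indicators of the demanded bundles. So at a minimizer $p$ there is a random demanded bundle $S$ whose marginals satisfy $q_i\ge x_i(p_i)$, with equality unless $p_i=\epsilon$. At $p_i=\mu_i$ this uses $x_i(\mu_i)=0$.

Now let $U$ be uniform on $(0,1]$ and let $\Pr(J=i)=\omega_i$, with $S$, $U$, and $J$ independent. If $q_i=0$, then $p_i=\mu_i$, and we set $V_i=\mu_i$. Otherwise, set
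$$V_i=p_i+(\mu_i-p_i)\frac{Z_i\mathbf 1\{i\in S\}}{q_i},\qquad Z_i=\begin{cases}1,&U\le q_i,\\ \mathbf 1\{J=i\}/\omega_i,&U>q_i.\end{cases}$$
We have $\mathsf EZ_i=1$ and $\mathsf EZ_i^2=q_i+(1-q_i)/\omega_i$, and $\mathsf EZ_iZ_j=\max(q_i,q_j)$ for $i\ne j$. Hence $\mathsf EV=\mu$, and for $q_i,q_j>0$,
$$\operatorname{Var}V_i=(\mu_i-p_i)^2\frac{1-q_i}{\omega_iq_i}\le\sigma_i^2,$$
$$\operatorname{Cov}(V_i,V_j)=(\mu_i-p_i)(\mu_j-p_j)\Big[\frac{\Pr(i,j\in S)}{\min(q_i,q_j)}-1\Big]\le0.$$

The distribution of $V$ thus belongs to (2), and $V\in O(S,p)$ almost surely. Lemmas 1 and 2 give
$$\Pi(P)\le\mathsf EQ(V)\le\sum_i(p_i-c_i)q_i\le\sum_iL(a_i,\sqrt{\omega_i}\,\sigma_i)+n\epsilon.$$
Letting $\epsilon\to0$ proves the bound.

If $\sigma_i^2/a_i$ is constant, let $\bar\sigma^2=\sum_{i=1}^n\sigma_i^2$ and take $\omega_i=a_i/a_0=\sigma_i^2/\bar\sigma^2$. By homogeneity the bound equals $L(a_0,\bar\sigma)$. The pure bundle guarantees this amount because $\operatorname{Var}V_0\le\bar\sigma^2$. ∎
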